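# The Range of Convergence Rates in the Friedkin–Johnsen Model with Common Memory Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Friedkin–Johnsen model with memory and multi-hop influence (FJ-MM) converges no faster than its memoryless comparison model, and at most $L$ times slower, where $L$ is the memory depth. We determine how far these bounds can be improved when all agents use the same lag weights, positive at lags $1$ and $L$. The susceptibilities are arbitrary. If the comparison model decays like $e^{-\gamma t}$, a slowdown factor $\kappa\in(1,L)$ occurs on some directed network if and only if $J(\kappa)<\gamma$, where $J$ is the Cramér function of the lag weights. For small $\gamma$ and $n\ge9$ agents, the largest deviation of $\kappa$ from the mean lag has order $\min\{n\gamma,\sqrt\gamma\}$. For one-step memory, we find the best lower and upper bounds in all four use cases of the model. When secondary neighbors are weighted by two-step walks, these bounds are governed by directed cycles. In that case, raising the weight of past opinions from $\alpha$ to $\beta$ accelerates some network if and only if $\alpha+\beta>1$, and it never accelerates an undirected one.

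## 1. Introduction

Many models of opinion formation describe individuals who repeatedly average the views available to them. In the Friedkin–Johnsen (FJ) model [1], each agent also remains partly attached to an innate opinion, so the group usually settles on a profile with persistent disagreement. The speed of convergence decides whether this profile is reached within the time span of a discussion. Recent models allow agents to use the opinions of distant individuals [2] or opinions expressed in the past [3], and both mechanisms can change that speed.

### The FJ-MM Model

Raineri, Zino and Proskurnikov [4] combined the two mechanisms in the FJ-MM model. They proved that its stability and equilibrium are those of a *comparison model*, obtained by removing the time lags. The convergence rates of the two models, however, differ. Let $r$ and $a$ be the spectral radii of the FJ-MM model and of its comparison model.

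For one-step memory, [4, Proposition 2] gives $r\ge a$. Propositions 3 and 4 of [4] compute $r$ when all agents have the same susceptibility and the same weight on past opinions. For unequal susceptibilities, the gap between $r$ and $a$ is studied numerically. In the experiments with secondary neighbors, $r$ grows monotonically with the weight of past opinions.

### The Problem Under Study

We ask which values of $r$ are possible once $a$ and the lag weights are given. For memory depth $L$, the best network-independent bounds known to us are
$$a\le r\le a^{1/L}.\tag{1}$$
The upper bound is stated, for instance, in [5, Lemma 5]. Neither bound depends on how much weight the past receives. Positive systems theory provides finer estimates [6], but these require a Lyapunov vector of the particular system. Writing $r=a^{1/\kappa}$, we seek the range of the *slowdown factor* $\kappa$. An analogous ratio of logarithms is one of the definitions of generation time in demography [7].

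Our arguments draw on several classical ideas. The general criterion rests on Kingman's convexity theorem [8] and Cramér's theorem [9]. The dependence on the number of agents uses entrywise perturbation of Markov chains, in the spirit of [10] and of the limits on finite-memory tests in [11]. The use cases require an inequality of Weinberger [12] and a theorem of Karlin [13]. To our knowledge, the resulting criterion, the reduction to directed cycles and the monotonicity threshold are new.

### Structure and Contributions of the Paper

Section 2 fixes the model, in which all agents share the same lag weights. Section 3 treats arbitrary influence matrices. It describes all attainable pairs $(a,r)$ (Theorem 1) and determines, up to constants, how far $n$ agents can move $\kappa$ from the mean lag when $a$ is close to $1$ (Theorem 2).

Section 4 finds the infimum and supremum of $r$ in each of the four use cases of [4]. Its main results concern secondary neighbors. The monotonicity observed in [4] holds on undirected networks, but fails on directed ones beyond an exact threshold (Theorem 3). The extreme rates are determined by directed cycles (Theorem 4). Section 5 lists open questions.

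## 2. Model Definition and Framework

### 2.1 Preliminaries and Notation

We write $\mathbf 1$ for the all-ones vector, $[v]$ for the diagonal matrix with diagonal $v$, and $\rho(\cdot)$ for the spectral radius. Matrix inequalities are entrywise, and stochastic means row-stochastic. A stochastic matrix $W$ describes an *undirected* network if $[\pi]W$ is symmetric for some vector $\pi>0$. This includes equal weighting of the neighbors in an undirected graph.

Besides Perron–Frobenius theory, we use two facts.

- **(F1)** [4, Lemma 1]. Let $\hat W$ be stochastic and let $0\le\Lambda\le I$ be diagonal. Then $\rho(\Lambda\hat W)<1$ if and only if every node can reach a node with $\lambda_{ii}<1$ in the graph of $\hat W$.
- **(F2)** [8]. If every entry of a matrix is a log-convex or identically zero function of a real parameter, then so is its spectral radius.

### 2.2 The FJ-MM and Comparison Models

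The opinions $x(t)\in\mathbb R^n$ evolve according to
$$x(t+1)=\Lambda\sum_{\ell=1}^L b_\ell P_\ell\,x(t-\ell+1)+(I-\Lambda)s.\tag{2}$$
Here $s$ is the vector of innate opinions, the diagonal matrix $0\le\Lambda\le I$ contains the susceptibilities, the matrices $P_\ell$ are stochastic, and $b$ is a probability vector. Thus every agent gives the same total weight $b_\ell$ to lag $\ell$, as in the explicit formulas and experiments of [4].

A *network* is a choice of $n$, $\Lambda$ and $P_1,\dots,P_L$. Self-loops are allowed. An agent with $\lambda_{ii}=0$ is *stubborn*. Define
$$M(z):=\Lambda\sum_{\ell=1}^L b_\ell z^\ell P_\ell .$$
The comparison model is the FJ model with matrix $\bar A=M(1)$. Let $\bar A_d$ be the block companion matrix of (2), and put $a:=\rho(\bar A)$ and $r:=\rho(\bar A_d)$. The following lemma is standard.

**Lemma 1.** *For $z>0$, the numbers $\rho(M(z))-1$ and $rz-1$ have the same sign. Moreover, (1) holds.*

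*Proof.* A number $\mu\ne0$ is an eigenvalue of $\bar A_d$ exactly when $\det(I-M(1/\mu))=0$. If $a=0$, then every $M(z)$ is nilpotent and $r=0$.

Let $a>0$. For $c\ge1$ we have $cM(z)\le M(cz)\le c^LM(z)$. Hence $\rho(M(z))$ is strictly increasing and equals $1$ at a unique point $z_0\in[a^{-1/L},a^{-1}]$. By the Perron–Frobenius theorem, $1/z_0$ is an eigenvalue of $\bar A_d$. For complex $z$ with $|z|<z_0$, we have $\rho(M(z))\le\rho(M(|z|))<1$. Therefore $r=1/z_0$. ∎

The next assumption is in force everywhere except in Lemmas 2 and 3 and Theorem 3, which state their own parameter ranges.

**Assumption 1.** $L\ge2$, $b_1,b_L>0$, and $0<a<1$.

**Definition 1.** The *comparison exponent* is $\gamma:=-\ln a$. The *slowdown factor* is $\kappa:=\ln a/\ln r\in[1,L]$.

Let $m$ and $\nu$ be the mean and variance of the lag distribution $b$, and set
$$\psi(u):=\ln\sum_{\ell}b_\ell e^{\ell u},\qquad J(\kappa):=\sup_{u\in\mathbb R}\{\kappa u-\psi(u)\}.$$
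The Cramér function $J$ is continuous and strictly convex on $[1,L]$, with $J(m)=0$, $J(1)=-\ln b_1$ and $J(L)=-\ln b_L$. The supremum is attained when $1<\kappa<L$. The inequalities of Jensen and Hoeffding [14] give
$$0\le\psi(u)-mu\le (L-1)^2u^2/8.\tag{3}$$

### 2.3 Main Use Cases

The four use cases of [4] have $L=2$, $b=(1-\beta,\beta)$, $P_1=W$ and $P_2=\tilde W$, so that $m=1+\beta$.

1. *Secondary neighbors:* $\tilde W=W^2$.
2. *Secondary neighbors, alternative weighting:* $\tilde W=[WB\mathbf 1]^{-1}WB$, where $B$ is the binary adjacency matrix of $W$.
3. *Social inertia:* $\tilde W=I$.
4. *Recent memory:* $\tilde W=W$.

## 3. Attainability Criterion

In this section the matrices $P_\ell$ are arbitrary.

### 3.1 The Attainable Rates

**Theorem 1.** *Fix $b$ as in Assumption 1, $\gamma>0$ and $\kappa\in[1,L]$. The following statements are equivalent:*

*(i) some network has comparison exponent $\gamma$ and slowdown factor $\kappa$;*

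*(ii) either $1<\kappa<L$ and $J(\kappa)<\gamma$, or $\kappa\in\{1,L\}$ and $J(\kappa)\le\gamma$.*

*Proof.* **(i) implies (ii).** By (F2), the function $\varphi(u):=\ln\rho(M(e^u))$ is convex. The matrix
$$Q_u:=e^{-\psi(u)}M(e^u)\tag{4}$$
is $\Lambda$ times a stochastic matrix whose graph does not depend on $u$. Since $\rho(Q_0)=a<1$, (F1) gives $\varphi(u)<\psi(u)$ for every $u$.

By Lemma 1, the line $u\mapsto\kappa u-\gamma$ meets the graph of $\varphi$ at $u=0$ and at $u=\gamma/\kappa$. Outside the interval $(0,\gamma/\kappa)$, convexity gives $\kappa u-\gamma\le\varphi(u)<\psi(u)$. Inside it, $\kappa u-\gamma<0<\psi(u)$. Thus $\kappa u-\psi(u)<\gamma$ for all $u$. Hence $J(\kappa)\le\gamma$, and the inequality is strict when the supremum is attained.

**(ii) implies (i).** Put $a=e^{-\gamma}$. If $\kappa\in\{1,L\}$, take two agents, the second of them stubborn. The first has susceptibility $a/b_\kappa\le1$. She listens to herself at lag $\kappa$ and to the second agent at all other lags. Then $\rho(M(z))=az^\kappa$, as required.

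For $1<\kappa<L$, we build a network that adds up the lags along a walk. Its agents are the integer pairs $(j,\sigma)$ with $0\le j\le N$ and $j\le\sigma\le Lj$.

- For $j<N$, agent $(j,\sigma)$ has susceptibility $1$. At lag $\ell$ she listens only to $(j+1,\sigma+\ell)$.
- Agent $(N,\sigma)$ has susceptibility $\chi(\sigma)\in[0,1]$. At every lag she listens only to $(0,0)$.

Let $S_j$ be the sum of the first $j$ terms of an i.i.d. sequence with distribution $b$. The matrix $M(z)$ is block cyclic with $N+1$ layers, and layer $0$ is a single agent. The diagonal blocks of $M(z)^{N+1}$ all have the same spectral radius, so
$$\rho(M(z))^{N+1}=\mathbb E\big[\chi(S_N)\,z^{S_{N+1}}\big].\tag{5}$$

Choose $1<\kappa_-<\kappa<\kappa_+<L$ with $J(\kappa_\pm)<\gamma$, and define
$$E_-:=\{S_N<\kappa_-N\},\qquad E_+:=\{S_N>\kappa_+N\}.$$
Cramér's theorem [9, Theorem 2.2.3] states that $\liminf_N N^{-1}\ln\mathbb P(S_N/N\in O)\ge-\inf_OJ$ for every open set $O$. As $J$ is continuous at $\kappa_\pm$, we obtain $\mathbb P(E_\pm)\ge a^{N+1}$ for large $N$. For large $N$ we also have $S_{N+1}\le\kappa(N+1)$ on $E_-$, and $S_{N+1}\ge\kappa(N+1)$ on $E_+$.

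Let $\chi_\pm(S_N)$ equal $a^{N+1}/\mathbb P(E_\pm)$ on $E_\pm$ and $0$ elsewhere. Both functions take values in $[0,1]$. By (5), every convex combination of them gives $\rho(M(1))=a$. At $z=a^{-1/\kappa}$, the right-hand side of (5) is at most $1$ for $\chi_-$ and at least $1$ for $\chi_+$. Some convex combination therefore makes it equal to $1$, and Lemma 1 gives $r=a^{1/\kappa}$. ∎

**Corollary 1.** *Under Assumption 1, the equality $r=a$ is possible if and only if $a\le b_1$, and $r=a^{1/L}$ is possible if and only if $a\le b_L$. Every network satisfies*
$$|\kappa-m|\le(L-1)\sqrt{\gamma/2}.\tag{6}$$
*As $\gamma\to0$, the endpoints of the attainable interval are $m\pm\sqrt{2\nu\gamma}+O(\gamma)$.*

*Proof.* The first claim is Theorem 1 for $\kappa\in\{1,L\}$. By (3), $J(\kappa)\ge2(\kappa-m)^2/(L-1)^2$, which gives (6). Finally, $J$ is smooth near $m$, with $J(m)=J'(m)=0$ and $J''(m)=1/\nu$. ∎

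For one-step memory, $J$ is a relative entropy:
$$J(1+\theta)=\theta\ln\frac\theta\beta+(1-\theta)\ln\frac{1-\theta}{1-\beta}.$$
Let $[\theta_-,\theta_+]$ be the set of $\theta\in[0,1]$ for which this expression is at most $\gamma$. The best possible replacement for (1) is then
$$a^{1/(1+\theta_-)}\le r\le a^{1/(1+\theta_+)}.\tag{7}$$

### 3.2 The Role of the Number of Agents

By (6), a slowly converging network is slowed down by approximately the mean lag. We now show that a deviation of order $\sqrt\gamma$ requires on the order of $\gamma^{-1/2}$ agents, and that this many suffice.

**Theorem 2.** *Fix $b$ as in Assumption 1 and put $b_*:=\min\{b_1,b_L\}$. Let $\Delta_n(\gamma)$ be the supremum of $|\kappa-m|$ over networks with at most $n$ agents and comparison exponent $\gamma$. There are constants $c_1,c_2>0$, depending only on $b$, such that*
$$c_1\min\{n\gamma,\sqrt\gamma\}\le\Delta_n(\gamma)\le c_2\min\{n\gamma,\sqrt\gamma\}$$
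*for all $n\ge9$ and $0<\gamma\le b_*/8$.*

*Proof.* **Upper bound.** Consider a network with $n$ agents. Take $u=\gamma/\kappa$ in (4), so that $\rho(Q_u)=e^{-\psi(u)}$. Add a sink to the weighted graph of $Q_u$, with an arc of weight $1-\lambda_{ii}$ from each agent $i$.

By the all-minors matrix-tree theorem [15], $\det(I-Q_u)$ is the total weight of the spanning trees directed toward the sink. The $(i,j)$ entry of the adjugate of $I-Q_u$ is the total weight of the spanning forests with two roots, the sink and $j$, in which $i$ leads to $j$. Each of these trees and forests has at most $n-1$ arcs between agents.

Passing from $Q_0$ to $Q_u$ leaves the arcs to the sink unchanged. It multiplies every other arc weight by a factor in $[e^{u-\psi(u)},e^{Lu-\psi(u)}]$, an interval containing $1$. Hence the entries of $(I-Q_u)^{-1}$ and $(I-Q_0)^{-1}$ agree up to a factor $e^{(n-1)(L-1)u}$. So do their spectral radii, that is,
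$$\left|\ln(1-e^{-\psi(u)})-\ln(1-e^{-\kappa u})\right|\le(n-1)(L-1)u.$$
Both $\psi(u)$ and $\kappa u$ lie in $(0,L\gamma]$. On this interval the derivative of $\ln(1-e^{-y})$ is at least $1/(e^{L\gamma}-1)$. The mean value theorem and (3) now give
$$|\kappa-m|\le(n-1)(L-1)(e^{L\gamma}-1)+(L-1)^2\gamma/8.$$
Together with (6), this proves the upper bound.

**Lower bound.** Let $N:=\min\{n-1,\lfloor\sqrt{8b_*/\gamma}\rfloor\}\ge8$, and put
$$\vartheta:=\frac\pi N,\qquad q:=\cos\vartheta-\sin\vartheta\in(0,1),\qquad\delta:=\frac{1-e^{-\gamma}}{2\sin^2\vartheta}\le\frac{\gamma N^2}8\le b_*.$$
Place agents $0,\dots,N$ on a path. The endpoints are stubborn, and the other agents have susceptibility $1$. An interior agent gives weight $\delta/b_1$ to her left neighbor in $P_1$ and weight $\delta q^2/b_L$ to her right neighbor in $P_L$. In every $P_\ell$, the remaining weight is on herself.

The interior block of $M(e^u)$ is a nonnegative tridiagonal Toeplitz matrix of order $N-1$. Therefore
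$$\rho(M(e^u))=e^{\psi(u)}-\delta e^u\Big[\big(qe^{(L-1)u/2}-\cos\vartheta\big)^2+\sin^2\vartheta\Big].$$
At $u=0$ this equals $e^{-\gamma}$. Differentiating its logarithm $\varphi$ gives
$$\varphi'(0)-m=(e^\gamma-1)\Big[m-1+\frac{L-1}2(\cot\vartheta-1)\Big]\ge\frac{(L-1)N\gamma}{16},$$
since $\cot\vartheta\ge N/4$ and $N\ge8$. Finally, $\kappa$ is the slope of the chord of the convex function $\varphi$ over $[0,\gamma/\kappa]$, so $\kappa\ge\varphi'(0)$. ∎

## 4. Convergence Rate in the Main Use Cases

We now take $L=2$ and examine how much of the interval (7) remains when $\tilde W$ is tied to $W$.

### 4.1 Secondary Neighbors

In this subsection $\tilde W=W^2$. For a fixed pair $(W,\Lambda)$, we write $r(\beta)$ and $M_\beta(z)$ to show the dependence on $\beta\in[0,1)$. In particular, $r(0)=\rho(\Lambda W)$ is the spectral radius of the original FJ model. For $k\ge2$, define
$$g_k(\beta):=\beta-\beta^2+\dots+(-1)^k\beta^{k-1}\in[\beta(1-\beta),\beta].$$

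A *cycle with gaps* $k_1,\dots,k_p\ge2$ is a directed cycle on $k_1+\dots+k_p$ agents in which each agent listens only to her successor. It has $p$ stubborn agents at consecutive distances $k_1,\dots,k_p$, and all other susceptibilities equal $1$. The next lemma transfers inequalities from cycles with one stubborn agent to all networks.

**Lemma 2.** *Let $\alpha,\beta\in[0,1)$.*

*(i) A cycle with gaps $k_1,\dots,k_p$ satisfies $r(\beta)^{k_1+\dots+k_p}=\prod_ig_{k_i}(\beta)$.*

*(ii) Let $C\ge1$ and $0<\eta\le1$. If $g_k(\beta)\ge\eta^kg_k(\alpha)^C$ for all $k\ge2$, then $r(\beta)\ge\eta\,r(\alpha)^C$ on every network.*

*Proof.* Put $U:=\Lambda W$ and $V:=(I-\Lambda)W$. Then $U+V=W$ and
$$M_\beta(z)=(1-\beta)z\,U+\beta z^2\,UU+\beta z^2\,UV.$$
Let $Z_t(\beta)$ be the coefficient of $z^t$ in $n^{-1}\sum_{i\ge0}\mathbf 1^\top M_\beta(z)^i\mathbf 1$. For $z>0$, this nonnegative series converges exactly when $\rho(M_\beta(z))<1$. By Lemma 1,
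$$r(\beta)=\limsup_{t\to\infty}Z_t(\beta)^{1/t}.\tag{8}$$

Expand the powers into words $\omega$ in the letters $U$ and $V$. This gives
$$Z_t(\beta)=\sum_{|\omega|=t}\mu(\omega)\,c_\beta(\omega),\qquad\mu(\omega):=n^{-1}\mathbf 1^\top\omega\mathbf 1.$$
Here $c_\beta(\omega)$ is the total weight of the ways to cut $\omega$ into pieces $U$, $UU$ and $UV$, whose weights are $1-\beta$, $\beta$ and $\beta$. The words of length $t$ sum to $W^t$. Hence $\mu$ is a probability distribution on them, and it does not depend on $\beta$.

The numbers $v_j:=c_\beta(U^j)$ satisfy $v_0=1$, $v_1=1-\beta$ and $v_j=(1-\beta)v_{j-1}+\beta v_{j-2}$. Thus
$$v_j=\sum_{i=0}^j(-\beta)^i\in[1-\beta,1],\qquad\beta v_{k-2}=g_k(\beta).$$
Every word has a unique form $U^{k_1-1}V\cdots U^{k_p-1}VU^j$ with $p,j\ge0$ and $k_i\ge1$. Every letter $V$ must end a piece $UV$. With $g_1:=0$, we obtain
$$c_\beta(\omega)=v_j\prod_{i=1}^pg_{k_i}(\beta).\tag{9}$$

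On a cycle, each starting agent contributes one word, which has $V$ at the visits to stubborn agents. For $\beta>0$, (9) shows that $Z_t(\beta)$ lies within constant factors of $(\prod_ig_{k_i}(\beta))^{t/n}$, where the product is over the gaps of the cycle. For $\beta=0$, the matrix $\Lambda W$ is nilpotent. This proves (i).

Under the hypothesis of (ii), formula (9) gives $c_\beta(\omega)\ge(1-\beta)\eta^tc_\alpha(\omega)^C$ for every word of length $t$. Jensen's inequality with respect to $\mu$ yields $Z_t(\beta)\ge(1-\beta)\eta^tZ_t(\alpha)^C$. Now apply (8). ∎

It remains to compare the polynomials $g_k$. Part (ii) of the next lemma is a case of Weinberger's inequality [12], and we include its short proof.

**Lemma 3.** *Let $0\le\alpha<\beta<1$.*

*(i) If $\alpha+\beta\le1$, then $g_k(\alpha)\le g_k(\beta)$ for all $k\ge2$. Otherwise, $g_3(\alpha)>g_3(\beta)$.*

*(ii) If $\alpha=\beta^C$ with $C>1$, then $g_k(\alpha)\ge g_k(\beta)^C$ for all $k\ge2$.*

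*Proof.* We have $g_3(\beta)-g_3(\alpha)=(\beta-\alpha)(1-\alpha-\beta)$. Pairing consecutive terms writes $g_k(\beta)$ as a sum of terms $\beta^{2i}g_3(\beta)$, plus $\beta^{k-1}$ when $k$ is even. This proves (i).

The same pairing shows that $g_k(\beta)$ is the length $|E|$ of the finite union $E=[\beta^2,\beta]\cup[\beta^4,\beta^3]\cup\cdots$, whose last interval is $[0,\beta^{k-1}]$ when $k$ is even. Since $y^{C-1}$ is increasing,
$$g_k(\beta^C)=\int_ECy^{C-1}\,dy\ge\int_0^{|E|}Cy^{C-1}\,dy=g_k(\beta)^C.\qquad∎$$

**Theorem 3.** *Consider Use Case 1 with arbitrary susceptibilities, and let $0\le\alpha<\beta<1$.*

*(i) The inequality $r(\alpha)\le r(\beta)$ holds on every network if and only if $\alpha+\beta\le1$. In particular, $r(\beta)\ge\rho(\Lambda W)$ always holds, and $r$ is nondecreasing on $[0,1/2]$.*

*(ii) On an undirected network, $r$ is nondecreasing on all of $[0,1)$.*

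*Proof.* If $\alpha+\beta\le1$, combine Lemma 3(i) with Lemma 2(ii) for $C=\eta=1$. Otherwise, the directed triangle with one stubborn agent is a counterexample, because it has $r(\beta)=(\beta(1-\beta))^{1/3}$.

For (ii), let $[\pi]W$ be symmetric. Then $T:=[\pi]^{1/2}W[\pi]^{-1/2}$ is symmetric, and $\rho(M_\beta(z))$ is the spectral norm of
$$\Lambda^{1/2}\big((1-\beta)zT+\beta z^2T^2\big)\Lambda^{1/2}.$$
It is therefore convex in $\beta$. Let $z>0$ satisfy $zr(\beta)<1$. By (i), we also have $zr(0)<1$. By Lemma 1, both $\rho(M_0(z))$ and $\rho(M_\beta(z))$ are less than $1$. Convexity gives $\rho(M_\alpha(z))<1$, that is, $zr(\alpha)<1$. Hence $r(\alpha)\le r(\beta)$. ∎

Part (i) extends the comparison with the original FJ model in [4, Proposition 4], as a non-strict inequality, to all susceptibilities. Part (ii) proves the monotonicity seen in the Watts–Strogatz experiment of [4].

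We can now compare $r$ with $a$. The comparison model at weight $\beta$ turns out to be equivalent, for this purpose, to the FJ-MM model at a smaller weight $\alpha$.

**Theorem 4.** *Consider Use Case 1 with $a,\beta\in(0,1)$. Define $r_*>0$ and $\alpha$ by*
$$(1-\beta)r_*+\beta r_*^2=a,\qquad\alpha:=\beta r_*^2/a.$$
*Over all networks with $\rho(\bar A)=a$,*
$$\sup r=\begin{cases}\sqrt a,&a\le\beta,\\ r_*^{\,\ln\beta/\ln\alpha},&a>\beta,\end{cases}\tag{10}$$
$$\inf r=\sup_{C\ge1}\ \inf_{k\ge2}\ r_*^C\left(\frac{g_k(\beta)}{g_k(\alpha)^C}\right)^{1/k}.\tag{11}$$
*The infimum equals $r_*$ if and only if $\alpha+\beta\le1$, which holds whenever $\beta\le1/2$. On undirected networks, $r\ge r_*$ for every $\beta$.*

*Proof.* We have $r_*^2<a<r_*<1$, so $0<\alpha<\beta$. Since $1-\alpha=(1-\beta)r_*/a$, every network satisfies $M_\alpha(1/r_*)=M_\beta(1)/a$. By Lemma 1,
$$\rho(\bar A)=a\iff r(\alpha)=r_*.\tag{12}$$
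Theorem 3 now gives $r\ge r_*$ if $\alpha+\beta\le1$ or if the network is undirected.

**A family of examples.** Put $\xi:=-\ln r_*>0$ and
$$(p_k,q_k):=-\tfrac1k\big(\ln g_k(\alpha),\ \ln g_k(\beta)\big),\qquad k\ge2.$$
These points tend to the origin. Their closed convex hull $\mathcal K$ is therefore compact and contains the origin. We claim the following.

(∗) *If $(p,q)\in\mathcal K$ and $p\le\xi$, then there are networks with $r(\alpha)=r_*$ and with $-\ln r(\beta)$ arbitrarily close to $q+\xi-p$.*

By Lemma 2(i), the pairs $(-\ln r(\alpha),-\ln r(\beta))$ of cycles include all finite convex combinations of the points $(p_k,q_k)$ with rational coefficients. They are thus dense in $\mathcal K$. Approximating $(1-\varepsilon)(p,q)$, we find a cycle whose pair $(p',q')$ is close to $(p,q)$ and has $p'<\xi$.

Let $c:=\xi-p'$. Add a stubborn agent who listens only to herself, and redirect to her the fraction $1-e^{-c}$ of every row of $W$. For each weight $\tau$, the new matrix $M_\tau(z)$ is block triangular, with diagonal blocks equal to the old $M_\tau(e^{-c}z)$ and $0$. Hence the pair becomes $(p'+c,q'+c)=(\xi,q'+\xi-p')$. This proves (∗).

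**The supremum.** Suppose $a\le\beta$. Take a two-cycle with susceptibilities $a/\beta$ and $0$. Then $\rho(M_\beta(z))=az^2$, so the bound $r\le\sqrt a$ in (1) is attained.

Suppose $a>\beta$, and let $C=\ln\alpha/\ln\beta$. Apply Lemma 3(ii), and then Lemma 2(ii) with the two weights exchanged and $\eta=1$. This gives $r_*=r(\alpha)\ge r(\beta)^C$, which is the upper bound in (10). Moreover, $r_*^2=a\alpha/\beta>\alpha$, so $\xi<p_2$. Hence $(\xi,\xi/C)=(\xi/p_2)(p_2,q_2)$ belongs to $\mathcal K$, and (∗) shows that the bound is sharp.

**The infimum.** Let $R$ be the right-hand side of (11). For $C\ge1$, put
$$\eta:=\inf_{k\ge2}\big(g_k(\beta)/g_k(\alpha)^C\big)^{1/k}.$$
The terms are positive and tend to $1$, so $0<\eta\le1$. Lemma 2(ii) and (12) give $r\ge\eta r_*^C$. Therefore $\inf r\ge R$.

By the minimax theorem [16], an infimum and a supremum of a continuous biaffine function over two convex sets commute if one of the sets is compact. Consequently,
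$$-\ln R=\inf_{C\ge1}\max_{(p,q)\in\mathcal K}\{q+C(\xi-p)\}=\max\{q+\xi-p:\ (p,q)\in\mathcal K,\ p\le\xi\}.\tag{13}$$
Applying (∗) to a maximizer gives $\inf r\le R$.

Finally, the origin is admissible in (13), so $R\le r_*$. Thus $R=r_*$ when $\alpha+\beta\le1$. If $\alpha+\beta>1$, then $q_3>p_3$ by Lemma 3(i). A small positive multiple of $(p_3,q_3)$ is admissible in (13), and it gives $R<r_*$. ∎

**Remark 1.** For $\beta\le1/2$, the best possible strengthening of [4, Proposition 2] in this use case is
$$(1-\beta)\rho(\bar A_d)+\beta\rho(\bar A_d)^2\ge\rho(\bar A).$$
For every $\beta>1/2$ this inequality fails on some directed network, since $\alpha\to\beta$ as $a\to1$.

### 4.2 The Remaining Use Cases

Under the alternative weighting, the second hop ignores the weights of the arcs. Arcs of negligible weight in $W$ can then determine $\tilde W$, and the full width of (7) is recovered.

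**Proposition 1.** *In Use Case 2, for all $a,\beta\in(0,1)$, the infimum and supremum of $r$ over networks with $\rho(\bar A)=a$ are the two bounds in (7).*

*Proof.* Fix $\kappa\in(1+\theta_-,1+\theta_+)$, so that $J(\kappa)<\gamma$. It suffices to approximate $r=a^{1/\kappa}$. Choose $a'>a$ with $J(\kappa)<-\ln a'$, and take the layered network of Theorem 1 for $a'$ and $\kappa$, with $N\ge1$. Let $G$ be the stochastic matrix in which $(j,\sigma)$ listens only to $(j,\min\{\sigma+1,2j\})$. Then $P_2=P_1G$. The $P_1$-successor and the $G$-successor of an agent are distinct, because they lie in different layers.

Replace each agent by $K\ge2$ copies with the same susceptibility. In the new matrix $W$, a copy of $i$ gives weight $1-1/K$ to the first copy of the $P_1$-successor of $i$. It gives weight $1/K^2$ to each copy of the $G$-successor. All out-degrees equal $K+1$, so $\tilde W=WB/(K+1)$. On vectors that are constant on each set of copies, $W$ and $\tilde W$ act as
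$$F_K:=\Big(1-\frac1K\Big)P_1+\frac1KG\qquad\text{and}\qquad F_K\,\frac{P_1+KG}{K+1}.$$
These matrices tend to $P_1$ and $P_2$ as $K\to\infty$.

A nonnegative matrix has the same spectral radius as its restriction to an invariant subspace containing $\mathbf 1$. Hence the radii $\rho(\bar A)$ and $\rho(\bar A_d)$ of the new network tend to $a'$ and $(a')^{1/\kappa}$.

For large $K$, multiply $\Lambda$ by $c:=a/\rho(\bar A)<1$. The comparison radius becomes $a$. Since $cM(z)\le M(z)\le cM(z/c)$, Lemma 1 shows that $r$ is multiplied by a number in $[c,1]$. Let $K\to\infty$, and then let $a'\downarrow a$. ∎

For the last two use cases, let $h(c)$ denote the positive root of $h^2=(a-c)h+c$, where $0\le c\le a$. This root is less than $1$ and increases with $c$.

**Proposition 2.** *Let $a,\beta\in(0,1)$. In Use Case 4, every network with $\rho(\bar A)=a$ has $r=h(a\beta)$. In Use Case 3, the attainable values of $r$ form the interval $[h(a\beta),\,h(\min\{a,\beta\})]$.*

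*Proof.* Put $f(z):=(1-\beta)z+\beta z^2$. In Use Case 4 we have $\rho(M(z))=af(z)$, and Lemma 1 applies.

In Use Case 3, let $z\ge1$. Then
$$M(z)=z\bar A+(z^2-z)\beta\Lambda=f(z)\,\Lambda\big((1-\tau)W+\tau I\big),\qquad\tau:=\beta z^2/f(z)\ge\beta.$$
The diagonal entries of $\bar A$ are at most $a$, so $\beta\Lambda\le\min\{a,\beta\}I$. Karlin's theorem [13, Theorem 5.2] states that $\rho(\Lambda((1-\tau)W+\tau I))$ is nondecreasing in $\tau\in[0,1]$ when $W$ is irreducible and stochastic and $\Lambda$ has a positive diagonal. By continuity, this extends to all our networks. The two expressions for $M(z)$ therefore give
$$af(z)\le\rho(M(z))\le az+\min\{a,\beta\}(z^2-z).$$
Lemma 1 turns these inequalities into the stated bounds on $r$.

Conversely, let $a\beta\le c\le\min\{a,\beta\}$. Take two agents, the second of them stubborn, with $\lambda_{11}=c/\beta$ and $w_{11}=\beta(a-c)/(c(1-\beta))$. Both numbers lie in $[0,1]$, and $\rho(M(z))=(a-c)z+cz^2$. Hence $r=h(c)$. ∎

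**Corollary 2.** *Fix $\beta\in(0,1)$ and let $\gamma\to0$. In Use Cases 1, 3 and 4, $\kappa=1+\beta+O(\gamma)$ uniformly over all networks. In Use Case 2, the infimum and supremum of $\kappa$ are $1+\beta\mp\sqrt{2\beta(1-\beta)\gamma}+O(\gamma)$.*

*Proof.* In Use Case 1, the identity $1-a=(1-r_*)(1+\beta r_*)$ gives $\ln a/\ln r_*=1+\beta+O(\gamma)$ and $\beta-\alpha=O(\gamma)$. On $[\beta/2,\beta]$, the functions $g_k$ are bounded away from $0$ and $1$ uniformly in $k\ge2$, and $|g_k'|\le(1-\beta)^{-2}$. Hence $\ln g_k(\beta)/\ln g_k(\alpha)=1+O(\gamma)$ uniformly in $k$. Applying Lemma 2(ii) in both directions, with $\eta=1$ and $C=1+O(\gamma)$, gives $\ln r/\ln r_*=1+O(\gamma)$.

In Use Cases 3 and 4, Proposition 2 gives $1-a=(1/r-1)(a+c/r)$ with $c=\beta+O(\gamma)$. Thus $-\ln r=\gamma/(1+\beta)+O(\gamma^2)$. Use Case 2 follows from Proposition 1 and Corollary 1. ∎

### 4.3 Numerical Example

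**Example 1.** Let $\beta=1/2$ and $a=0.99$. The bounds (1) say only that $1\le\kappa\le2$. Evaluating the formulas above gives the following sharp values, rounded to three decimals.

| Influence of past opinions | $\inf\kappa$ | $\sup\kappa$ |
|---|---|---|
| Arbitrary $\tilde W$ | 1.429 | 1.571 |
| Use Case 1 (secondary neighbors) | 1.499 | 1.506 |
| Use Case 2 (alternative weighting) | 1.429 | 1.571 |
| Use Case 3 (social inertia) | 1.501 | 1.506 |
| Use Case 4 (recent memory) | 1.501 | 1.501 |

The two ways of weighting secondary neighbors use the same two-step walks, yet the widths of their ranges differ by a factor of about twenty.

## 5. Conclusion

For common lag weights, we have determined exactly which convergence rates of the FJ-MM model are compatible with a given rate of the comparison model. For one-step memory, we have also found the sharp bounds in each use case of [4]. With $\tilde W=W^2$, lagged influence never improves on the rate of the original FJ model. On a directed network, however, increasing its weight beyond $1/2$ can reduce the slowdown.

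Several questions remain open. Theorem 2 gives the dependence on the number of agents only up to constants, and we do not know the exact attainable set for a fixed $n$. For $P_\ell=W^\ell$ with $L\ge3$, a single hop can pass over several stubborn agents, so the factorization (9) no longer applies. Our reduction to cycles also does not cover memory weights that vary from agent to agent.

## References

[1] N. E. Friedkin and E. C. Johnsen, "Social influence networks and opinion change," *Advances in Group Processes*, vol. 16, pp. 1–29, 1999.

[2] Z. Zhang, W. Xu, Z. Zhang, and G. Chen, "Opinion dynamics incorporating higher-order interactions," in *Proc. IEEE ICDM*, 2020, arXiv:2102.03569.

[3] S. Singh, S. Moharir, and N. Sahasrabudhe, "Opinion dynamics with memory loss and communication delays," arXiv:2608.10491, 2026.

[4] R. Raineri, L. Zino, and A. Proskurnikov, "FJ-MM: The Friedkin-Johnsen opinion dynamics model with memory and higher-order neighbors," arXiv:2504.06731, 2025.

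[5] M. Doostmohammadian, U. A. Khan, M. Pirani, and T. Charalambous, "Consensus-based distributed estimation in the presence of heterogeneous, time-invariant delays," arXiv:2104.00394, 2021.

[6] H. R. Feyzmahdavian, T. Charalambous, and M. Johansson, "Exponential stability of homogeneous positive systems of degree one with time-varying delays," arXiv:1311.2897, 2013.

[7] F. Bienvenu and S. Legendre, "A new approach to the generation time in matrix population models," *The American Naturalist*, vol. 185, no. 6, pp. 834–843, 2015.

[8] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, pp. 283–284, 1961.

[9] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[10] C. A. O'Cinneide, "Entrywise perturbation theory and error analysis for Markov chains," *Numer. Math.*, vol. 65, pp. 109–120, 1993.

[11] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, pp. 765–782, 1970.

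[12] H. F. Weinberger, "An inequality with alternating signs," *Proc. Natl. Acad. Sci. USA*, vol. 38, pp. 611–613, 1952.

[13] S. Karlin, "Classifications of selection-migration structures and conditions for a protected polymorphism," *Evolutionary Biology*, vol. 14, pp. 61–204, 1982.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[15] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, pp. 319–329, 1982.

[16] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
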